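\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\kk}{\mathsf k}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\ach}{arccosh}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp stability of the sine kernel for symplectic Young diagrams\\
and a transition at the wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Young diagrams from skew $Sp_{2n}\times Sp_{2k}$ Howe duality have
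discrete sine fluctuations, as shown by Nazarov and Selemenchuk. We determine
how far the weight of this ensemble can be deformed before the limit changes.
Let $N=n+k\to\infty$, let $n/N$ have a limit in $(0,1)$, and multiply the
weight by $e^{f}$, where $f$ has Lipschitz constant $t$. At a site in the
interior of the band, or at the wall, the limit survives for all such $f$ if
and only if $t\log N\to0$. If $t\log N\to\gamma<\infty$, every local limit lies
between the sine kernels with densities shifted by $\pm\gamma/\pi^2$ and
truncated to $[0,1]$. Both bounds are attained at every such site.

At the wall the extremal deformation is the Krawtchouk weight with
$\log\frac p{1-p}=t$. We locate the critical window in which it opens a gap, and
express the limiting kernel there through Macdonald functions of complex order.
For $t\to0$ above this window, the last row of the diagram is asymptotic to
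$\frac8e\sqrt{nk}\,e^{-\pi\theta/t}$, where $\cos\theta=(k-n)/N$.
\end{abstract}

\tableofcontents

\section*{Introduction}

Fill an $n\times2k$ matrix with independent fair bits. Proctor's algorithm
\cite{Pr} turns it into two King tableaux. The shape $\lambda\subset k^n$ of the
first one has probability proportional to the dimension of the corresponding
$Sp_{2n}\times Sp_{2k}$ component of $\bigwedge(\mathbb C^{2n}\otimes\mathbb C^k)$.
With $N=n+k$ and $a_i=\lambda_i+n-i+1\in\{1,\dots,N\}$, this probability is
\cite{NPS}
\begin{equation}\label{eq:mu}
 \mu_{n,k}(\lambda)\propto\prod_{i<j}(a_i^2-a_j^2)^2\prod_{i=1}^n a_i^2\,w(a_i),
 \qquad w(a)=\binom{2N}{N+a}\Big/\binom{2N}{N}.
\end{equation}
Throughout the paper $N\to\infty$ and $n/(2N)\to H\in(0,\frac12)$. Nazarov and
Selemenchuk \cite{NS} showed that near $a=2Nx$, in the band
$0<x<\sqrt{2H(1-2H)}$, the correlation kernel tends to the discrete sine kernel
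of density
\[
 \rho(x)=\frac1\pi\arccos\frac{1-4H}{\sqrt{1-4x^2}} .
\]
Nazarov, Nikitin and Selemenchuk \cite{NNS} found the hard-wall sine kernel at
the origin, described the right edge, and treated any fixed number of
Christoffel transformations of the weight.

The polynomials of \cite{NS} are defined for every Krawtchouk parameter $p$,
but their asymptotics is computed only for $p=\frac12$. Inserting the Krawtchouk
weight with parameter $p$ into \eqref{eq:mu} multiplies the measure by
$e^{t|\lambda|}$, where $t=\log\frac p{1-p}$. For general linear groups this
gives another Krawtchouk ensemble, whose bulk limit is continuous in $p$
\cite{BKMM}. We ask how far the symplectic result extends in this direction, and
we allow $p$ to vary from site to site. For an even function $f=f_N$ on $\RR$ put
\[
 \mu_f(\lambda)\propto\mu_{n,k}(\lambda)\prod_{i=1}^n e^{f(a_i)},
\]
and let $\cK_f$ be the correlation kernel of $\mu_f$. A constant $p$ corresponds
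to $f(a)=t|a|$.

A \emph{bulk sequence} is a sequence of integers $c=c_N$ such that
$c/(2N)\to x\in[0,\sqrt{2H(1-2H)})$ and either $c\to\infty$ or $c\equiv0$. A
\emph{local limit} at $c$ is an entrywise subsequential limit $\cK_\infty$ of the
matrices $\cK_f(c+i,c+j)$. Here $i,j\in\ZZ$ if $c\to\infty$, and $i,j\ge1$ if
$c\equiv0$. In these two cases set, respectively,
\[
 \cS_r(i,j)=\frac{\sin\pi r(i-j)}{\pi(i-j)},\qquad
 \cS_r(i,j)=\frac{\sin\pi r(i-j)}{\pi(i-j)}-\frac{\sin\pi r(i+j)}{\pi(i+j)}
\]
for $0\le r\le1$. Put $\cS_r=0$ for $r<0$ and $\cS_r=1$ for $r>1$. These
operators are projections that increase with $r$. Finally let
\begin{equation}\label{eq:kappa}
 \kappa_f(y)=\frac1{2\pi^2}\int_{1\le|b-y|\le N}\frac{f'(b)}{b-y}\,db .
\end{equation}

\begin{thm}[Stability]\label{thm:stab}
Let $c$ be a bulk sequence. Let $f$ have Lipschitz constant at most $t=t_N$,
where $\limsup t\log N\le\gamma<\infty$.
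\begin{enumerate}
\item[(a)] Every local limit at $c$ satisfies the operator inequalities
\[
 \cS_{\rho(x)-\gamma/\pi^2}\le\cK_\infty\le\cS_{\rho(x)+\gamma/\pi^2}.
\]
\item[(b)] If $\gamma<\pi^2\min(\rho(x),1-\rho(x))$ and $\kappa_f(c)\to\kappa$,
then the kernel converges to $\cS_{\rho(x)-\kappa}$.
\end{enumerate}
\end{thm}

\begin{thm}[Lower bound]\label{thm:sharp}
Let $c$ be a bulk sequence.
\begin{enumerate}
\item[(a)] Let $\gamma\in\RR$ and $t=\gamma/\log N$. Let $f$ be even, with
$f'(a)=-t\min(1,2a/c)$ for $0<a<c$ and $f'(a)=t$ for $a>c$. Then the kernel at
$c$ converges to $\cS_{\rho(x)-\gamma/\pi^2}$.
\item[(b)] Let $f(a)=t|a|$, where $t\log N$ is bounded and
$t\log\frac N{1+c}\to\beta$. Then the kernel at $c$ converges to
$\cS_{\rho(x)-\beta/\pi^2}$.
\end{enumerate}
\end{thm}

So both inequalities in Theorem~\ref{thm:stab}(a) are attained, for every
$\gamma$ and every bulk sequence. In particular we get the exact range of the
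limit theorem of \cite{NS}.

\begin{cor}
Fix a bulk sequence $c$ and numbers $t_N\ge0$. The kernel at $c$ converges to
$\cS_{\rho(x)}$ for all $f_N$ with Lipschitz constant at most $t_N$ if and only
if $t_N\log N\to0$.
\end{cor}

For constant $p$ with $t\log N\to\gamma$, the density at $c=\lfloor N^\alpha\rfloor$,
$0<\alpha<1$, is $\rho(0)-\gamma(1-\alpha)/\pi^2$, truncated to $[0,1]$. At every
$x>0$ in the band it is still $\rho(x)$. The wall becomes empty at
$\gamma=\pi^2\rho(0)$, and the next two theorems resolve this transition. For
$t>0$ define
\begin{equation}\label{eq:scales}
 \theta=\arccos\frac{k-n}{N},\qquad
 a_*=\frac8e\sqrt{nk}\;e^{-\pi\theta/t},\qquad
 h=\frac\pi t,\qquad s_N=\frac{a_*}h .
\end{equation}
Let $K_\nu$ be the Macdonald function, and put
\[
 \kk^+_s(z)=\frac{K_{1/2+iz}(s)+K_{1/2-iz}(s)}2,\qquad
 \kk^-_s(z)=\frac{K_{1/2+iz}(s)-K_{1/2-iz}(s)}{2i}.
\]
Let $\cH_s$ be the space of odd entire functions
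$\int_s^\infty\psi(\xi)\kk_\xi^-(z)\,d\xi$ with $\psi\in L^2(s,\infty)$.
Besides the weight $e^{ta}$ we treat $\cosh ta$. It arises when the $a_i$ range
over the whole symmetric lattice of \cite{NS}, with parameter $p$, and only the
$|a_i|$ are recorded.

\begin{thm}[Critical window]\label{thm:crit}
Let $\Phi(u)$ be $e^{\pi|u|}$ or $\cosh\pi u$, and let $e^{f(a)}=\Phi(a/h)$.
Suppose that $t\to0$, $t>0$, and $s_N\to s\in(0,\infty)$. Then
\[
 h\,\cK_f(\lceil hu\rceil,\lceil hv\rceil)\longrightarrow\Pi_s^\Phi(u,v)
\]
locally uniformly in $u,v>0$. Here $\Pi_s^\Phi$ is the orthogonal projection of
$L^2(0,\infty)$ onto $\sqrt\Phi\,\cH_s$. For $\Phi=\cosh\pi u$ its kernel is
\begin{equation}\label{eq:kernel}
 \Pi_s(u,v)=\frac{4s}{\pi^2}\sqrt{\cosh\pi u\,\cosh\pi v}\;
 \frac{v\,\kk_s^+(v)\kk_s^-(u)-u\,\kk_s^+(u)\kk_s^-(v)}{u^2-v^2}.
\end{equation}
For $\Phi=e^{\pi|u|}$ it equals $\sqrt\chi\,\Pi_s(1+(\chi-1)\Pi_s)^{-1}\sqrt\chi$,
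where $\chi(u)=(1+e^{-2\pi u})^{-1}$.
\end{thm}

The window is $\pi\theta/t=\log N-\log\log N+O(1)$, so its width in $p$ is of
order $(\log N)^{-2}$.

\begin{thm}[The gap]\label{thm:gap}
Let $f(a)=t|a|$, where $t\to0$, $t>0$, and $s_N\to\infty$. Then
$\lambda_n/a_*\to1$ in probability. Consequently, for every $\eta>0$,
\[
 \lim_{t\downarrow0}\ \limsup_{N\to\infty}\ \mu_f\bigl(|\lambda_n/a_*-1|>\eta\bigr)=0 .
\]
\end{thm}

For a small fixed $p-\frac12>0$, the gap therefore has a macroscopic width that
is smaller than every power of $p-\frac12$. For $t<0$ the case $f=t|a|$ of
Theorems~\ref{thm:crit} and~\ref{thm:gap} applies to the holes, with $t$,
$\theta$, $\lambda_n$ replaced by $|t|$, $\pi-\theta$ and the number of empty
rows; see Lemma~\ref{lem:dual}.

The Riemann--Hilbert analysis of discrete ensembles \cite{BKMM,BL} requires a
potential that is analytic on the band. Claeys and Silva \cite{CS} treat
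deformations on the scale of the particle spacing. Our deformations are
invisible on that scale, and their effect is accumulated over $\log N$ scales.
The logarithmic density caused by a potential $|a|$ is classical for Freud
weights \cite{KM}. Nadal and Majumdar \cite{NM} found by the Coulomb gas method
that $\sum\sqrt{y_i}$, for Wishart eigenvalues $y_i$, has a transition of
infinite order; see also \cite{GMT}. Theorem~\ref{thm:gap} is a rigorous lattice
counterpart of their transition, and Theorem~\ref{thm:crit} describes its
critical window. The kernels of Olshanski \cite{Ol} also involve $K_\nu$, but
there the particle is the argument and not the order.

We use no integral representation of the orthogonal polynomials. We construct
enough trial polynomials to identify the range of the kernel. The
discretization of potentials follows the ideas of Totik \cite{To}, the
superposition of arcsine laws is that of Buyarov and Rakhmanov \cite{BR}, and
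normal families were brought into universality by Lubinsky \cite{Lu}.

Section~\ref{sec:meas} describes the kernel and its dual.
Section~\ref{sec:trial} constructs the trial polynomials, and
Section~\ref{sec:asym} finds their limits. The theorems are proved in
Section~\ref{sec:limit}. Open questions follow in Section~\ref{sec:concl}, and
the facts about $\cH_s$ are proved in the Appendix.

\section{Random diagrams with a deformed weight}\label{sec:meas}

Put $W=we^f$, and let $\cP_n$ be the space of odd polynomials of degree less than
$2n$. The measure $\mu_f$ is proportional to $\det[a_i^{2j-1}]^2\prod W(a_i)$. It
is therefore determinantal, and $\cK_f=\cK_f^{n,k}$ is the orthogonal projection
of $\ell^2\{1,\dots,N\}$ onto $\sqrt W\,\cP_n$. The next lemma is the
particle--hole duality of \cite{Bo} in our setting.

\begin{lemma}\label{lem:dual}
Let $J$ be multiplication by $(-1)^a$. Then $1-\cK_f^{n,k}=J\cK_{-f}^{k,n}J$.
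\end{lemma}

\begin{proof}
For $P\in\cP_n$ and $Q\in\cP_k$ we have
\[
 2\sum_{a=1}^N(-1)^aw(a)P(a)Q(a)=\sum_{a=-N}^N(-1)^aw(a)P(a)Q(a)=0,
\]
because the second sum is a $2N$-th difference of a polynomial of smaller degree.
The two ranges are thus orthogonal, and their dimensions add up to $N$.
\end{proof}

Exchanging $n$ and $k$ replaces $\rho$ by $1-\rho$, and $J\cS_{1-r}J=1-\cS_r$. So
every lower bound for a local limit yields an upper bound for the dual ensemble.

By Stirling's formula, uniformly for integers $0\le a\le N$,
\begin{equation}\label{eq:stirling}
 w(a)\asymp\bar w(a)\sqrt{\frac N{N-a+1}},\qquad
 \bar w(a)=\Bigl(1+\frac aN\Bigr)^{-N-a}\Bigl(1-\frac aN\Bigr)^{-N+a}.
\end{equation}
Below, $C$ denotes constants independent of $N$, and $N$ is large. We write
$\ach_+X=\ach\max(X,1)$ and $\sinc z=\sin z/z$. The \emph{potential} of a signed
density $\sigma$ on $[0,N]$ is
\[
 U(z)=\mathrm{const}+\int_0^N\log|z^2-y^2|\,\sigma(y)\,dy .
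\]
The arcsine law $\omega_A$ on $[-A,A]$ satisfies
\begin{equation}\label{eq:arcsine}
 \int\log|a-b|\,\omega_A(db)=\log(A/2)+\ach_+(|a|/A),\qquad a\in\RR .
\end{equation}

\section{A family of trial polynomials}\label{sec:trial}

\subsection{The density of zeros}

Fix $d>0$. For $\vartheta\in[d,\pi-d]$ put $B=N\sin\vartheta$ and
\[
 \rho_\vartheta(y)=\frac1\pi\arccos\frac{N\cos\vartheta}{\sqrt{N^2-y^2}},
 \qquad 0\le y<B .
\]
On $[B,N]$ let $\rho_\vartheta=0$ if $\vartheta\le\pi/2$, and $\rho_\vartheta=1$
otherwise. Let $\varphi$ be even with $|\varphi'|\le t$. Assume that $\varphi'$
has bounded variation and is constant on $[(1-d)B,\infty)$. Integration by parts
gives
\begin{equation}\label{eq:parts}
 \Bigl|\int\psi\,d\varphi'\Bigr|\le Ct\,(\sup|\psi|+N\sup|\psi'|),
\end{equation}
with suprema over $|b|\le(1-d)B$. For $|y|,|b|<B$ set
\begin{equation}\label{eq:green}
 g(y,b)=\ach\frac{B^2-yb}{B|y-b|}
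 =\log\frac{B^2-yb+\sqrt{(B^2-y^2)(B^2-b^2)}}{B|y-b|}.
\end{equation}
Define
\[
 \tau(y)=\frac1{2\pi^2}\int g(y,b)\,d\varphi'(b)\quad(|y|<B),\qquad
 \tau(y)=0\quad(|y|\ge B),\qquad \sigma=\rho_\vartheta-\tau .
\]

\begin{lemma}\label{lem:eq}
Let $t$ be small, depending on $d$. The constant in the potential $U$ of $\sigma$
can be chosen so that
\[
 D(a)=U(a)+\tfrac12\log\bar w(a)+\tfrac12\varphi(a)
\]
vanishes on $[0,B]$. On $(B,N]$ we then have $D\le0$ if $\vartheta\le\pi/2$, and
$D\ge0$ otherwise. Moreover $\sigma>0$ on $[(1-d/2)B,B)$, and
\begin{equation}\label{eq:mass}
 \int_0^N\sigma=\frac N2(1-\cos\vartheta)-\frac1{4\pi}\int\sqrt{B^2-b^2}\,d\varphi'(b).
\end{equation}
If also $|\varphi''|\le Ct$, then $\tau=\kappa_\varphi+O(t)$ on $[0,B)$.
\end{lemma}

\begin{proof}
First let $\varphi=0$ and $\vartheta\le\pi/2$. For $y<B$,
\[
 \rho_\vartheta(y)=\frac1\pi\int_y^B\frac{u\,du}{\sqrt{(N^2-u^2)(u^2-y^2)}} .
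\]
This gives \eqref{eq:mass}. By \eqref{eq:arcsine} it also gives
\[
 U'(a)=\int_0^{\min(a,B)}\frac{u\,du}{\sqrt{(N^2-u^2)(a^2-u^2)}} .
\]
The integral over all of $[0,a]$ equals
$\frac12\log\frac{N+a}{N-a}=-\frac12(\log\bar w)'(a)$. Hence $D'=0$ on $[0,B]$,
and $D'(a)\le-\sqrt{a^2-B^2}/N$ for $a>B$. For $\vartheta>\pi/2$ we use
$\rho_\vartheta=2\rho_{\pi/2}-\rho_{\pi-\vartheta}$, which reverses the sign of $D$.

For general $\varphi$ put $\zeta_b(z)=\frac{B^2-zb}{B(z-b)}$. In the upper
half-plane,
\begin{equation}\label{eq:cauchy}
 \frac1\pi\int_{-B}^B\frac{g(y,b)}{z-y}\,dy=\arcsin\zeta_b(z)+\arcsin\frac bB .
\end{equation}
Indeed, both sides vanish at infinity, have at most a logarithmic singularity,
and have boundary imaginary part $-g\mathbf 1_{(-B,B)}$. The coefficient of $1/z$
gives $\int g\,dy=\pi\sqrt{B^2-b^2}$, which proves \eqref{eq:mass}.

The real part of $\arcsin\zeta_b(a+i0)$ is $\frac\pi2\sgn(a-b)$ for $|a|<B$. For
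$a>B$ it is
\[
 \frac\pi2-2\arcsin\sqrt{\frac{(a-B)(B+b)}{2B(a-b)}} .
\]
Integrate \eqref{eq:cauchy} against the even measure $d\varphi'$. The potential
of $\tau$ then has derivative $\varphi'/2$ on $[0,B]$. By \eqref{eq:parts} its
derivative on $(B,N]$ is $\varphi'/2+O(t\sqrt{a/B-1})$. For small $t$ this does
not change the sign of $D'$.

On $[(1-d/2)B,B)$, \eqref{eq:parts} gives $\tau=O(t\sqrt{1-y/B})$, whereas
$\sin\pi\rho_\vartheta\ge\sqrt{B^2-y^2}/N$. So $\sigma>0$ there.

Finally let $\Lambda(b)=\min(\log N,\log_+(N/|b|))$. By \eqref{eq:green},
$g(y,b)-\Lambda(b-y)$ is the sum of $\log_+(1/|y-b|)$ and a bounded function of
$b$ with derivative $O(1/N)$. Both contribute $O(t)$ to $\tau$. Integration by
parts gives
\begin{equation}\label{eq:kappaLambda}
 \kappa_\varphi(y)=\frac1{2\pi^2}\int\Lambda(b-y)\,d\varphi'(b),
\end{equation}
and the last assertion follows.
\end{proof}

We always normalize $U$ as in this lemma.

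\subsection{From densities to polynomials}

Choose a centre $0\le c\le(1-d)N$ and a scale $1\le h\le C\log N$. Put
$\br z=2+|z-c|/h$.

\begin{lemma}\label{lem:disc}
Let $\sigma$ be any signed density on $[0,N]$, with potential $U$, and let
$Z\subset(0,N]$ be finite. Suppose that for all $y\in[0,N]$
\begin{equation}\label{eq:discrep}
 h|\sigma(y)|\le C_0\br y^{1/2},\qquad
 \Bigl|\#(Z\cap(0,y])-\int_0^y\sigma\Bigr|\le C_0 .
\end{equation}
Let $T(z)$ be the positive multiple of $\prod_{y\in Z}(z^2-y^2)$ with
$|T(c+ih)|=e^{U(c+ih)}$. Then, with $C$ depending only on $C_0$:
\begin{enumerate}
\item[(i)] $\bigl|\log|T(z)|-U(z)\bigr|\le C\log\br z$ if $\Im z\ge h/\br z$;
\item[(ii)] $|T(a)|\le\br a^Ce^{U(a)}$ for $a\ge0$;
\item[(iii)] if $a\ge0$ is at distance at least $h\br a^{-1/2}/C_0$ from
$(\pm Z)\setminus\{a\}$, then $\br a^{-C}e^{U(a)}$ is a lower bound for $|T(a)|$
when $a\notin Z$, and for $h|T'(a)|$ when $a\in Z$.
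\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be the odd extension of the discrepancy in \eqref{eq:discrep}, taken
constant beyond $N$. Then $\log|T|-U$ is the real part of an analytic function
with derivative $-\int\Delta(y)(z-y)^{-2}dy$. This derivative is at most
$\pi C_0/\Im z$ in modulus. Integrate it from $c+ih$ up to height $h\br z$, then
horizontally, then down to $z$. This proves (i).

For $a\ge0$ and $0<\eta\le h$,
\begin{equation}\label{eq:vertical}
 |U(a+i\eta)-U(a)|
 \le\frac12\int_{-N}^N\log\Bigl(1+\frac{\eta^2}{(a-y)^2}\Bigr)|\sigma(|y|)|\,dy
 \le C\frac\eta h\br a^{1/2}.
\end{equation}
Take $\eta=h/\br a$. Since $|T(a)|\le|T(a+i\eta)|$, we get (ii).

The interval $[a+jh,a+(j+1)h]$ contains at most $C(\br a+|j|)^{1/2}$ points of
$\pm Z$. Under the hypothesis of (iii), the sum of $\eta^2/(a-y)^2$ over
$y\in(\pm Z)\setminus\{a\}$ is therefore bounded. So $|T(a+i\eta)|$ is at most
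$C|T(a)|$, or $C\eta|T'(a)|$ if $a\in Z$. Now use (i) and \eqref{eq:vertical}.
\end{proof}

Suppose the density of Lemma~\ref{lem:eq} is positive on $[0,B)$. Let $Z(\sigma)$
consist of the points $y\in(0,B]$ with $\int_0^y\sigma\in\ZZ$, together with all
integers of $(B,N]$ if $\vartheta>\pi/2$. Its discrepancy is at most $2$.

\begin{cor}\label{cor:poly}
Let $\sigma$ be as in Lemma~\ref{lem:eq}, and let $f\le\varphi+C$. Suppose that
\eqref{eq:discrep} holds and that $Z$ agrees with $Z(\sigma)$ on $(B,N]$. Then
$|T(a)|\sqrt{W(a)}\le\br a^C$ for $a=1,\dots,N$.
\end{cor}

\begin{proof}
At each of these sites either $D(a)\le0$ or $T(a)=0$. Apply (ii) and
\eqref{eq:stirling}. The square root in \eqref{eq:stirling} is at most $C\br a$.
\end{proof}

The polynomial loss is removed by the following multiplier.

\begin{lemma}\label{lem:mult}
For $\varepsilon>0$ and $L=\lceil\varepsilon N/h\rceil$ there is an even
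polynomial $G$ of degree at most $2L$ such that, on $[0,N]$,
\[
 0\le G\le2,\qquad G(a)\le C_\varepsilon\br a^{-2},\qquad
 |G(a)-1|\le C\varepsilon|a-c|/h .
\]
If $c=0$, then $G(hz)\to\sinc^2\varepsilon z$ locally uniformly in $\mathbb C$.
\end{lemma}

\begin{proof}
Write $a=N\sin\phi$ and $c=N\sin\phi_c$ with angles in $[0,\pi/2]$. With
$F_L(\phi)=(\sin L\phi/(L\sin\phi))^2$ put
\[
 G(a)=\frac{F_L(\phi-\phi_c)+F_L(\phi+\phi_c)}{1+F_L(2\phi_c)} .
\]
This is a polynomial of degree less than $L$ in $\cos2\phi=1-2a^2/N^2$, and
$G(c)=1$. We have $\sin(\phi+\phi_c)\ge|\sin(\phi-\phi_c)|$ and
$|\phi-\phi_c|\asymp|a-c|/N$, which gives the decay. The third bound is
Bernstein's inequality. For $c=0$ we have $G=F_L(\phi)$, which gives the limit.
\end{proof}

\section{Asymptotics of the polynomials}\label{sec:asym}

\subsection{The lattice scale}

\begin{prop}\label{prop:lower}
Let $c$ be a bulk sequence. Let $f\le\varphi$ be even functions with Lipschitz
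constant $t=O(1/\log N)$ and $f(c)=\varphi(c)$. Let $\varphi'$ be constant on
$[c+o(N),\infty)$. Suppose that $\kappa_\varphi(c)\to\kappa$ and that, for every
$\eta>0$,
\begin{equation}\label{eq:hyp}
 \limsup_N\sup_{0\le y\le N}\kappa_\varphi(y)<\rho(x),\qquad
 \limsup_N\sup_{\substack{0\le y\le N\\|y-c|\ge\eta N}}\kappa_\varphi(y)\le0 .
\end{equation}
Then every local limit of $\cK_f$ at $c$ satisfies
$\cK_\infty\ge\cS_{\rho(x)-\kappa}$.
\end{prop}

\begin{proof}
The kernel in \eqref{eq:kappa} has bounded total variation, so $\kappa_\varphi$
is $Ct$-Lipschitz. Convolve $\varphi$ with a fixed even bump function. This
changes $\varphi$ and $\kappa_\varphi$ by $O(t)$ and makes $|\varphi''|\le Ct$.

Take $h=1$ and $\vartheta=\theta-\delta$, with $\theta$ from \eqref{eq:scales} and
$\delta>0$ small. By Lemma~\ref{lem:eq} and \eqref{eq:hyp}, $\sigma$ is bounded,
and it is positive on $[0,B)$. Its mass is at most $n-\delta N/C$. At bounded
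distance from $c$ it tends uniformly to a number $r>0$, and $r\to\rho(x)-\kappa$
as $\delta\to0$.

Let $T$ have zeros $\pm Z(\sigma)$. Along a subsequence, the zeros of $T(c+z)$
converge to an arithmetic progression $X$ of step $1/r$. If $c\equiv0$, they
converge to $X=r^{-1}\ZZ\setminus\{0\}$.

On the real axis near $c$ we have $U'=\ell+o(1)$, where
$\ell=\frac12\log\frac{1+2x}{1-2x}$. Also
$|U(a+i\eta)-U(a)|\le\pi\eta\sup|\sigma|$. By Lemma~\ref{lem:disc}, a subsequence
of $\sqrt{W(c)}\,T(c+z)$ converges to an entire function $T_\infty$ of exponential
type. It is real on $\RR$, and it is not identically zero, by the normalization
at $c+i$. Its zeros are simple and form the set $X$. By (ii),
$T_\infty(u)e^{-\ell u}$ grows at most polynomially on $\RR$. Hadamard's theorem
now shows that $T_\infty$ is a nonzero multiple of
\[
 e^{\ell z}\sin\pi r(z-\xi),\quad \xi\in X\quad(c\to\infty),
 \qquad\text{or}\qquad \sinc\pi rz\quad(c\equiv0).
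\]

Fix $\xi\in X$, with $\xi>0$ if $c\equiv0$, and choose $y\in Z(\sigma)$ with
$y-c\to\xi$. Put $P(a)=aT(a)/(a^2-y^2)$. Since
$W(c+j)/W(c)\to e^{-2\ell j}$, the sequences $F_N(j)=(P\sqrt W)(c+j)$ converge
pointwise to a nonzero multiple $F$ of
\begin{equation}\label{eq:sincs}
 \sinc\pi r(j-\xi),\qquad\text{respectively}\qquad
 \sinc\pi r(j-\xi)-\sinc\pi r(j+\xi).
\end{equation}
By Corollary~\ref{cor:poly}, $|F_N(j)|\le(2+|j|)^C$.

Choose an integer $m$ with $2m\ge C+1$, and then $\varepsilon$ so small that
$PG^m\in\cP_n$. Extend sequences by zero outside the lattice. Dominated
convergence gives $\|(F_N-F)G^m\|_{\ell^2}\to0$. By Lemma~\ref{lem:mult},
$\limsup_N\|FG^m-F\|_{\ell^2}\to0$ as $\varepsilon\to0$. So the distance from $F$
to the range of the shifted kernel tends to zero, and $\cK_\infty F=F$.

The exponentials $e^{i\xi u}$, $\xi$ in a progression of step $1/r$, are complete
in $L^2(-\pi r,\pi r)$. Hence the sequences \eqref{eq:sincs} span a dense
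subspace of the range of $\cS_r$, also when $r>1$. As $0\le\cK_\infty\le1$, we
get $\cK_\infty\ge\cS_r$. Let $\delta\to0$.
\end{proof}

\subsection{The critical scale}

In this subsection $t\to0$, $t>0$, the scales are those of \eqref{eq:scales}, and
$\liminf s_N>0$. In particular $h\le C\log N$. The weight is
$W(a)=w(a)\Phi(a/h)$, so $W(a)\asymp w(a)e^{ta}$. We write
\[
 \|P\|_N^2=\frac1h\sum_{a=1}^N|P(a)|^2W(a).
\]
For a fixed $\delta$ with $0<|\delta|<1$, apply Lemma~\ref{lem:eq} with
\[
 \vartheta=\theta+\frac t\pi(1+\delta),\qquad A=e^{-2\delta}a_*,\qquad
 \varphi(a)=t\int|a-b|\,\omega_A(db).
\]
Then $\varphi(a)\ge t|a|$, with equality for $|a|\ge A$.

\begin{lemma}\label{lem:dens}
We have $\sigma\le1$, $\sigma>0$ on $[2A,B)$, and $h|\sigma(y)|\le C\log(2+y/A)$.
Furthermore,
\begin{align}
 \pi h\,\sigma(y)&=\ach_+(y/A)-\delta+O(t),\qquad 0\le y\le tN,\label{eq:local}\\
 \int_0^N\sigma&=n+\Bigl(\frac\delta2\sin\theta+o(1)\Bigr)\frac Nh .\label{eq:slack}
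\end{align}
\end{lemma}

\begin{proof}
Here $d\varphi'=2t\,\omega_A$, so $\tau\ge0$ and $\sigma\le1$. Note that
$A=o(tN)$. For $y\le tN$ we have $\rho_\vartheta(y)=\vartheta/\pi+O(t^2)$. By
\eqref{eq:green} and \eqref{eq:arcsine},
\[
 \tau(y)=\frac t{\pi^2}\Bigl(\log\frac{4B}A-\ach_+\frac yA+O(t^2)\Bigr).
\]
Since $N\sin\theta=2\sqrt{nk}$, the definition of $a_*$ gives
$\log(4B/A)=\pi\theta/t+1+2\delta+O(t)$. This proves \eqref{eq:local}.

For $y\ge tN$ we have $\tau=O(t\log(1/t))$ and $\log(y/A)\ge h/C$. Together with
Lemma~\ref{lem:eq}, this gives the positivity and the growth bound. Expanding
\eqref{eq:mass} to first order in $t$ gives \eqref{eq:slack}.
\end{proof}

Thus the first condition in \eqref{eq:discrep} holds for every centre
$0\le c\le A$. For $\delta<0$ there are fewer zeros than $\cP_n$ allows, and we
get trial polynomials. For $\delta>0$ there are more, and we use them as
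interpolation nodes.

Let $\delta>0$, write $\sigma=\sigma_+-\sigma_-$, and put
\[
 U_+(z)=U(z)+V(z),\qquad V(z)=\int\log\frac{|z^2-y^2|}{A^2}\,\sigma_-(y)\,dy .
\]
So $U_+$ is a potential of $\sigma_+$. By \eqref{eq:local}, $\sigma_+=0$ on
$[0,A]$. Also $\sigma_-\le\delta/h$, and $\sigma_-$ is supported in $[0,2A]$.
Hence, with an absolute constant $C_1$,
\begin{equation}\label{eq:V}
 V\ge-C_1\delta s_N\ \text{ on }\RR,\qquad V\le C_1\delta s_N\ \text{ on }[0,A].
\end{equation}

\begin{lemma}\label{lem:interp}
Let $\delta>0$. There is an integer $m$ such that the following holds for every
small $\varepsilon>0$. If $0\le c\le A$, $P\in\cP_n$, $\|P\|_N\le1$ and
$\Im z\ge0$, then
\[
 |P(z)G(z)^m|\le C_\varepsilon\br z^Ce^{U_+(z^*)+C_1\delta s_N},\qquad
 z^*=\Re z+i\max(h,\Im z).
\]
The constants do not depend on $c$ or $P$.
\end{lemma}

\begin{proof}
Put $q_0=A$. For $1\le j\le\int\sigma_+$, let $q_j$ be the first point with
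$\int_0^{q_j}\sigma_+=j$. As $\sigma_+\le1$, the cell $(q_{j-1},q_j]$ has length
at least $1$. The number $l$ of integers in it is therefore at least half its
length. Discard $\lfloor l/3\rfloor$ of them at each end. Among the others choose
a point $y$ that minimizes $|P|^2W$. Let $Z$ be the set of chosen points. Its
discrepancy from $\sigma_+$ is at most $1$.

A cell has unit mass, so the growth bound on $\sigma$ gives
$l\ge h\br y^{-1/2}/C$. The point $y$ is at distance at least $l/3$ from the
other nodes, and at least $2A\ge h/C$ from $-Z$. Also
\[
 |P(y)|^2W(y)\le3h/l\le C\br y^{1/2}.
\]
Every node satisfies $y>A$ and $D(y)\ge0$. By \eqref{eq:stirling} and
\eqref{eq:V}, $e^{U_+(y)}\sqrt{W(y)}\ge e^{-C_1\delta s_N}/C$. Apply
Lemma~\ref{lem:disc}(iii) to $\sigma_+$ and $Z$. It gives
\[
 \frac{|P(y)|}{h|T'(y)|}\le\br y^Ce^{C_1\delta s_N},\qquad y\in Z .
\]

At most $CR^{3/2}$ nodes have $\br y\le R$. So we can fix $m$ such that
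$\sum_{y\in Z}\br y^CG(y)^m\le C_\varepsilon$. By \eqref{eq:slack}, the odd
polynomial $Q=PG^m$ has degree less than $2|Z|$ when $\varepsilon$ is small.
Lagrange's formula reads
\[
 Q(z)=\sum_{y\in Z}\frac{Q(y)}{T'(y)}\Bigl(\frac{T(z)}{z-y}+\frac{T(z)}{z+y}\Bigr).
\]
Each polynomial $T(z)/(z\mp y)$ has real zeros, so its modulus increases with
$\Im z$. It is therefore at most $|T(z^*)|/h$. Now use Lemma~\ref{lem:disc}(i).
\end{proof}

\begin{prop}\label{prop:spaces}
Suppose that $s_N\to s\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $P_N\in\cP_n$ and $\|P_N\|_N$ is bounded, then a subsequence of
$P_N(hz)$ converges locally uniformly to an element of $\cH_s$.
\item[(b)] For every $F\in\cH_s$ there are $P_N\in\cP_n$ such that
$(P_N\sqrt W)(\lceil hu\rceil)\to F(u)\sqrt{\Phi(u)}$ in $L^2(0,\infty)$. Here
$W=0$ beyond $N$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $c=0$ and put $s_\delta=e^{-\delta}s$. Since $h=O(\log N)$, we have
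$W(\lceil hu\rceil)\to\Phi(u)$ locally uniformly. By \eqref{eq:local},
$h\sigma_+(hu)$ converges locally uniformly to
\begin{equation}\label{eq:siginf}
 \sigma_\infty(u)=\frac1\pi\bigl(\ach_+(e^{2\delta}u/s)-\delta\bigr)_+
 =\frac1\pi\log\frac{2u}{s_\delta}+O(u^{-2})\qquad(u\to\infty).
\end{equation}

(a) Let $\delta>0$. We have $U_+(0)=O(1)$. By dominated convergence, locally
uniformly in $\Im z\ge1$,
\[
 U_+(hz)-U_+(0)\to\int_0^\infty\log|1-z^2/u^2|\,\sigma_\infty(u)\,du .
\]
For $\Re\zeta>0$,
\[
 \frac1\pi\int_0^\infty\log\Bigl(1+\frac{\zeta^2}{u^2}\Bigr)\log\frac{2u}s\,du
 =\zeta\log\frac{2\zeta}s-\zeta .
\]
This follows by differentiating
$\int_0^\infty u^{q-1}\log(1+u^{-2})\,du=\pi/(q\sin\frac{\pi q}2)$ at $q=1$. Take
$\zeta=-iz$. By \eqref{eq:siginf} and Stirling's formula, the limit of
$U_+(hz)-U_+(0)$ is $\log|\Gamma_{s_\delta}(z)|+O(\log(2+|z|))$, where
\begin{equation}\label{eq:Gamma}
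 \Gamma_s(z)=\Gamma(\tfrac12-iz)\,(s/2)^{iz}.
\end{equation}

By Lemma~\ref{lem:interp} and oddness, $(P_NG^m)(hz)$ is locally bounded. The
limit of $G(hz)$ has isolated zeros, so $P_N(hz)$ is locally bounded by the
maximum principle. Let $F$ be a subsequential limit. It is odd and entire, and it
lies in $L^2(\Phi)$ by Fatou's lemma. In the closed upper half-plane,
\[
 |F(z)\sinc^{2m}\varepsilon z|\le C_\varepsilon(2+|z|)^C|\Gamma_{s_\delta}(z)|.
\]
Lemma~\ref{lem:PW} places this product in $\cH_{s_\delta}$. Let
$\varepsilon\to0$ and then $\delta\to0$. We get
$F\in\bigcap_{s'<s}\cH_{s'}=\cH_s$.

(b) Let $\delta<0$, so that $\sigma>0$ on $[0,B)$. Let $u_1<u_2<\dots$ be the
positive zeros of $\kk^-_{s_\delta}$. By Lemma~\ref{lem:zeros} and
\eqref{eq:siginf}, their counting function is $\int_0^u\sigma_\infty+O(1)$.
Choose $R_N\to\infty$ so slowly that $hR_N<B$ and
$|\int_0^{hu}\sigma-\int_0^u\sigma_\infty|\le1$ for $u\le R_N$. Replace the part
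of $Z(\sigma)$ in $(0,hR_N]$ by the points $hu_j\le hR_N$. The resulting set $Z$
satisfies \eqref{eq:discrep}.

For $R\ge1$ there are at most $CR^{3/2}$ points of $Z$ below $hR$. So
$\sum h^2/y^2$, taken over $y\in Z$ with $y>hR_N$, tends to zero. Hence
$T(hz)/T(0)\to\prod_j(1-z^2/u_j^2)$, which is a nonzero multiple of
$\kk^-_{s_\delta}(z)/z$. Also $|T(0)|\asymp1$ by Lemma~\ref{lem:disc}.

Fix $j$ and define $P$ by $P(hz)=zT(hz)/(T(0)(z^2-u_j^2))$. It converges to a
nonzero multiple $F_j$ of $\kk^-_{s_\delta}(z)/(z^2-u_j^2)$. On the lattice
$|P|\sqrt W\le\br a^C$, by Corollary~\ref{cor:poly}. Take $m$ large and then
$\varepsilon$ small. Then $PG^m\in\cP_n$ by \eqref{eq:slack}. By dominated
convergence, $(PG^m\sqrt W)(\lceil hu\rceil)$ tends in $L^2$ to
$F_j(u)\sinc^{2m}(\varepsilon u)\sqrt{\Phi(u)}$.

The functions that can be approximated as in (b) form a closed subspace of
$L^2(\Phi)$. Letting $\varepsilon\to0$, we see that it contains every $F_j$. By
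Lemma~\ref{lem:zeros} it contains $\cH_{s_\delta}$. The union of these spaces
over $\delta<0$ is dense in $\cH_s$.
\end{proof}

\section{Limiting behavior of the correlation kernel}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Pass to a subsequence along which $\kappa_f(c)\to\kappa$. By \eqref{eq:kappa},
$|\kappa|\le\gamma/\pi^2$. We show that
\begin{equation}\label{eq:claim}
 \gamma<\pi^2\rho(x)\quad\Longrightarrow\quad\cK_\infty\ge\cS_{\rho(x)-\kappa}.
\end{equation}
Put $M=N/\log N$ and $I=[c-M,c+M]\cap[0,\infty)$. Let $\varphi=f$ on $I$. On the
rest of $[0,\infty)$ continue $\varphi$ so that it increases with slope $t$ away
from $I$, and extend it evenly. Then $\varphi\ge f$ and $|\varphi'|\le t$.

The functions $\varphi$ and $f$ agree on $[c-M,c+M]$, so
$\kappa_\varphi(c)=\kappa_f(c)+O(t\log\log N)\to\kappa$. Also
$\kappa_\varphi\le t\log N/\pi^2$ everywhere. If $y\ge0$ and $|y-c|\ge\eta N$,
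then $\varphi'$ is nonincreasing on $[y-\eta N/2,y+\eta N/2]$. This interval
contributes a nonpositive amount to \eqref{eq:kappa}, and the rest contributes
$O_\eta(t)$. So \eqref{eq:hyp} holds, and Proposition~\ref{prop:lower} gives
\eqref{eq:claim}.

The lower bound in (a) follows, since it is trivial when $\gamma\ge\pi^2\rho(x)$.
By Lemma~\ref{lem:dual}, $\gamma<\pi^2(1-\rho(x))$ implies
$\cK_\infty\le\cS_{\rho(x)-\kappa}$. This gives the upper bound in (a), and
together with \eqref{eq:claim} it gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:dual} and passage to subsequences, we may assume $t\ge0$. We
use \eqref{eq:kappaLambda} and the elementary fact that the mean of
$\Lambda(b-y)$ over $|b|\le c/2$, or over $|b|\le c$, equals
$\log\frac N{1+y+c}+O(1)$ for $0\le y\le N$.

(a) The measure $df'$ is $2t(\delta_c+\delta_{-c})$ minus the uniform measure of
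mass $2t$ on $[-c/2,c/2]$. For $c=0$ it is $2t\delta_0$. Hence
\[
 \kappa_f(y)=\frac t{\pi^2}\log\frac N{1+|y-c|}+O(t).
\]
If $\gamma<\pi^2\rho(x)$, Proposition~\ref{prop:lower} with $\varphi=f$ gives
$\cK_\infty\ge\cS_{\rho(x)-\gamma/\pi^2}$. Otherwise this inequality is trivial.
Since $\kappa_{-f}\le O(t)$, the proposition applies to the dual ensemble with
$\varphi=-f$ for every $\gamma$. This gives the opposite inequality.

(b) For the particles take $\varphi'(a)=t\min(1,a/c)$ for $a>0$, with
$\varphi(c)=tc$. For $c=0$ take $\varphi=f$. Then $\varphi\ge f$ and
\[
 \kappa_\varphi(y)=\frac t{\pi^2}\log\frac N{1+y+c}+O(t).
\]
So \eqref{eq:hyp} holds if $\beta<\pi^2\rho(x)$, and the lower bound is trivial
otherwise. For the holes take $\varphi=-f$. Then
$\kappa_\varphi(y)=-\frac t{\pi^2}\log\frac N{1+y}+O(t)\le O(t)$, and we conclude
as in (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
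Let $R_N(u,v)$ be the reproducing kernel of $(\cP_n,\|\cdot\|_N)$ in the variable
$u=a/h$. Then
\[
 h\,\cK_f(a,b)=\sqrt{W(a)W(b)}\,R_N(a/h,b/h).
\]
Let $v_N\to v>0$. By Proposition~\ref{prop:spaces}(a), evaluation at $v_N$ is
bounded uniformly in $N$. So $R_N(\cdot,v_N)$ has bounded norm, and a subsequence
converges locally uniformly to some $R\in\cH_s$. The associated step functions
converge weakly in $L^2$ to $R\sqrt\Phi$.

Take $F\in\cH_s$ and the polynomials $P_N$ of Proposition~\ref{prop:spaces}(b).
By part (a), $P_N(hz)\to F(z)$ locally uniformly. Passing to the limit in the
reproducing identity gives
\[
 F(v)=\int_0^\infty F(u)R(u)\Phi(u)\,du .
\]
So $R$ is the reproducing kernel of $\cH_s\subset L^2(\Phi)$ at $v$. This
identifies the limit and proves locally uniform convergence.

Formula \eqref{eq:kernel} is proved in Lemma~\ref{lem:zeros}. For the last
assertion, note that $e^{\pi u}=2\chi(u)\cosh\pi u$ and $\frac12\le\chi\le1$. The
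projection onto $\sqrt\chi\operatorname{Ran}\Pi_s$ is
$\sqrt\chi\,\Pi_s(\Pi_s\chi\Pi_s)^{-1}\Pi_s\sqrt\chi$, with the inverse taken on
$\operatorname{Ran}\Pi_s$. This is the stated operator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The leftmost particle is $a_n=\lambda_n+1$, and $a_*\to\infty$. Fix
$\eta\in(0,1)$.

For the lower bound take $\delta>0$ so small that
$(1-\eta)a_*\le(1-\eta/2)A$. For an integer $1\le c\le(1-\eta)a_*$,
\[
 \varphi(c)-tc=2t\int(b-c)_+\,\omega_A(db)\ge\nu s_N,
\]
where $\nu>0$ depends only on $\eta$. Apply Lemma~\ref{lem:interp} at $z=c$,
where $G(c)=1$. With \eqref{eq:vertical}, \eqref{eq:V} and $D(c)=0$, it gives
\[
 \cK_f(c,c)=\frac{W(c)}h\sup_{\|P\|_N\le1}|P(c)|^2
 \le\frac Ch\,e^{(4C_1\delta-\nu)s_N}.
\]
Choose $\delta<\nu/(8C_1)$. The expected number of particles in
$[1,(1-\eta)a_*]$ is then at most $Cs_Ne^{-\nu s_N/2}\to0$.

For the upper bound take $\delta<0$ with $A\le(1+\eta/2)a_*$. Take $c=A$ and
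$Z=Z(\sigma)$, and put $P(a)=(a/A)T(a)G(a)^m$. For large $m$ and small
$\varepsilon$, Corollary~\ref{cor:poly} and \eqref{eq:slack} give $P\in\cP_n$ and
$|P|\sqrt W\le C\br a^{-2}$ on the lattice.

Only $O(1)$ points of $\pm Z$ lie within distance $h$ of $[A,A+h]$. So at least
$h/2$ integers of this interval are at distance at least $h/C$ from $\pm Z$. At
these integers $|P|\sqrt W\ge1/C$, by Lemmas~\ref{lem:disc}(iii)
and~\ref{lem:mult}. Hence the unit vector $\psi$ proportional to $P\sqrt W$ has
squared norm $O(s_N^{-3})$ outside $I=[1,(1+\eta)a_*]$. It lies in the range of
$\cK_f$, so
\[
 \mu_f(a_n\notin I)=\det(1-\mathbf 1_I\cK_f\mathbf 1_I)
 \le1-\|\mathbf 1_I\cK_f\mathbf 1_I\|\le1-\|\mathbf 1_I\psi\|^2\to0 .
\]

If the statement about the iterated limit failed, we could choose $t_j\downarrow0$
and then $N_j$ so large that $s_{N_j}\to\infty$, with the probabilities bounded
away from zero. This contradicts what we have just proved.
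\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The sine and hard-wall limits for symplectic diagrams tolerate arbitrary
deformations of the weight with logarithmic slope $o(1/\log N)$, and no larger
Lipschitz class. At the wall the obstruction is the Krawtchouk parameter itself,
because reflection turns the linear function $ta$ into the corner $t|a|$. We
leave three questions open.

\begin{enumerate}
\item \textbf{Large deformations.} For general $f$ and
$\gamma\ge\pi^2\min(\rho(x),1-\rho(x))$, Theorem~\ref{thm:stab} gives only
bounds. Find the limit in terms of the partial integrals in \eqref{eq:kappa}.

\item \textbf{The last row in the critical window.} Its limiting distribution is
a Fredholm determinant of $\Pi_s^\Phi$. Find an integrable equation for this
determinant in $s$ and the endpoint.

\item \textbf{The right edge.} Determine the largest Lipschitz class that
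preserves the Airy and discrete Hermite limits of \cite{NNS}.
\end{enumerate}

\section{Appendix}

We use the following Plancherel theorem. The map
\begin{equation}\label{eq:LS}
 \psi\longmapsto\int_0^\infty\psi(\xi)\,\kk^-_\xi(u)\,d\xi
\end{equation}
is unitary from $L^2(0,\infty)$ onto
$L^2\bigl((0,\infty),\frac4{\pi^2}\cosh\pi u\,du\bigr)$. This is the
Lebedev--Skalskaya transform. Since
$\kk^-_\xi(u)=\frac{\sqrt\pi\,u}{2\xi}W_{-1/2,iu}(2\xi)$, it is the case
$\alpha=-\frac12$ of the index Whittaker transform \cite{SVY,SGY}.

Thus $\cH_s$ is the image of $L^2(s,\infty)$. It is closed in $L^2(\Phi)$ for
both choices of $\Phi$. It equals $\bigcap_{s'<s}\cH_{s'}$, and it is the closure
of $\bigcup_{s'>s}\cH_{s'}$. Its elements are entire, because
\[
 \kk^-_\xi(z)=\int_0^\infty e^{-\xi\cosh v}\sinh(v/2)\sin zv\,dv .
\]
The next lemma belongs to the circle of results of P\'olya and Lagarias on the
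Morse potential \cite{La}. We include a proof.

\begin{lemma}\label{lem:zeros}
The projection onto $\sqrt{\cosh\pi u}\,\cH_s$ has kernel \eqref{eq:kernel}. The
function $\kk_s^-(z)/z$ is a nonzero multiple of $\prod_j(1-z^2/u_j^2)$, where
$0<u_1<u_2<\dots$ and
\[
 \#\{j:u_j\le u\}=\frac1\pi\Bigl(u\log\frac{2u}s-u\Bigr)+O(1).
\]
The functions $\kk^-_s(z)/(z^2-u_j^2)$ span a dense subspace of $\cH_s$.
\end{lemma}

\begin{proof}
Put $y^\pm=\sqrt\xi\,\kk^\pm_\xi(z)$, and let a dot denote $\xi\,d/d\xi$. The
relations $\xi K_\nu'=-\xi K_{\nu-1}-\nu K_\nu$ and $K_{-\nu}=K_\nu$ give
\[
 \dot y^+=-\xi y^++zy^-,\qquad \dot y^-=\xi y^--zy^+,\qquad
 -\ddot y^-+(\xi^2+\xi)y^-=z^2y^- .
\]
Integrating the Wronskian, we obtain
\begin{equation}\label{eq:wronski}
 \int_s^\infty\kk^-_\xi(u)\kk^-_\xi(v)\,d\xi
 =s\,\frac{v\,\kk_s^+(v)\kk_s^-(u)-u\,\kk_s^+(u)\kk_s^-(v)}{u^2-v^2}.
\end{equation}
Together with \eqref{eq:LS}, this proves \eqref{eq:kernel}.

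The function $y^-/z$ is a nonzero solution of the second-order equation, and it
decays as $\xi\to\infty$. So the zeros of $\kk_s^-(z)/z$ are the $\pm u_j$, where
the $u_j^2$ are the Dirichlet eigenvalues of
$-\partial_v^2+e^{2v}+e^v$ on $(\log s,\infty)$. These eigenvalues are positive,
and the zeros are simple by \eqref{eq:wronski}. The eigenfunctions are complete.
By \eqref{eq:wronski}, their transforms are multiples of
$\kk^-_s(z)/(z^2-u_j^2)$. The integral representation shows that $\kk_s^-(z)/z$
has order at most $\frac12$ as a function of $z^2$. Hadamard's theorem gives the
product.

Finally, the identity $K_\nu=\frac\pi{2\sin\pi\nu}(I_{-\nu}-I_\nu)$ and the power
series of $I_{\pm\nu}$ give
\[
 K_{1/2+iz}(s)=\tfrac12\Gamma(\tfrac12+iz)(s/2)^{-1/2-iz}\bigl(1+O(|z|^{-1/2})\bigr)
\]
as $\Re z\to+\infty$ with $|\Im z|\le\frac14$. By Stirling's formula and Cauchy's
estimate, the argument of $K_{1/2+iu}(s)$ is eventually increasing and equals
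$u\log(2u/s)-u+O(1)$. The $u_j$ are the positive points where this argument lies
in $\pi\ZZ$.
\end{proof}

\begin{lemma}\label{lem:PW}
Let $F$ be odd and entire, with $\int_0^\infty|F|^2\cosh\pi u\,du<\infty$.
Suppose that $|F(z)|\le C(2+|z|)^C|\Gamma_s(z)|$ for $\Im z\ge0$, where
$\Gamma_s$ is defined in \eqref{eq:Gamma}. Then $F\in\cH_s$.
\end{lemma}

\begin{proof}
First suppose that $|F(z)|\le C(2+|z|)^{-4}|\Gamma_s(z)|$. The inverse transform
of $F$ is
\[
 \psi(\xi)=\frac4{\pi^2}\int_0^\infty F(u)\,\kk^-_\xi(u)\cosh\pi u\,du .
\]
We have $\cosh(\pi u)K_{1/2\pm iu}=\frac\pi2(I_{-1/2\mp iu}-I_{1/2\pm iu})$.
Since $F$ is odd, $\psi(\xi)$ is a linear combination of the two integrals
$\int_\RR F(u)I_{\pm1/2-iu}(\xi)\,du$.

The power series gives $|I_{\pm1/2-iz}(\xi)|\le C_\xi/|\Gamma_\xi(z)|$ for
$\Im z\ge0$. Also $|\Gamma_s(z)/\Gamma_\xi(z)|=(\xi/s)^{\Im z}$. For $\xi<s$ we
can therefore close the contour in the upper half-plane, and both integrals
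vanish. So $F\in\cH_s$.

In general, apply this to $F(z)\sinc^m\varepsilon z$ with $m$ large. This
function satisfies the stronger bound with $se^{-m\varepsilon}$ in place of $s$.
It tends to $F$ in norm as $\varepsilon\to0$, so
$F\in\bigcap_{s'<s}\cH_{s'}=\cH_s$.
\end{proof}

\end{document}
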